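\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round]{natbib}
\floatstyle{ruled}\newfloat{algorithm}{tbp}{loa}\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}\newcommand{\Ot}{\widetilde O}\newcommand{\im}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}\newcommand{\op}{\mathrm{op}}
\newcommand{\bU}{\mathbf U}\newcommand{\bB}{\mathbf B}\newcommand{\bM}{\mathbf M}
\title{Thinning Without Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A subset of $m$ datapoints that must answer every kernel query in $\R^d$ has worst-case error of order $\sqrt d/m$, so the advantage of thinning over uniform subsampling vanishes as $d$ approaches $m$. We show that this dimension dependence disappears, with no rank assumption, once the subset is accompanied by a correction of about the same size. For any bounded kernel, $m$ input points and $m$ signed synthetic points achieve error $1/m$ at all queries. For the Gaussian kernel, our main algorithm attains this rate up to logarithms, for both values and gradients, in one pass and $\Ot(dm)$ time per point. These results determine the memory needed by softmax attention in high dimensions. For keys and queries of norm at most $R$, the smallest $\eps$-accurate cache has $\Theta(e^{R^2}/\eps)$ entries, and attention can be streamed in $\Ot(de^{R^2}/\eps)$ memory and time per token, even when tokens are chosen adaptively. This matches the information-theoretic lower bound and is a factor $\sqrt d$ below what any coreset can achieve.
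\end{abstract}

\section{Introduction}

We study how small a summary of a dataset can be if it must answer every kernel query accurately. Uniformly sampling $m$ points gives error $m^{-1/2}$ in any dimension. Thinning algorithms improve this to nearly $\sqrt d/m$ in $\R^d$ \citep{pt,kl,dm}, and \citet{lrt} showed that $d$ can be replaced by the rank of the queries. For data of full rank the factor $\sqrt d$ is unavoidable for subsets, both in density estimation \citep{pt} and in attention \citep{lak}. Yet the known lower bound for \emph{arbitrary} summaries of attention has no such factor \citep{lak}. We close this gap from above: the $1/m$ rate of thinning and the dimension independence of sampling can be had together, by a one-pass algorithm.

Sec.~\ref{sec:setup} defines uniform summaries and shows, by a short argument, that synthetic points achieve the $1/m$ rate for every kernel. That argument requires a global search over queries. Sec.~\ref{sec:main} contains our main theorem, which avoids the search. In Sec.~\ref{sec:attn}, we find the optimal size of an attention cache up to a universal constant and give a streaming algorithm with optimal memory up to logarithms. The algorithm tolerates adaptive inputs, which answers a question of \citet{chen}. Sec.~\ref{sec:kde} treats density estimates on all of $\R^d$. Earlier work is discussed next to the results it concerns, and all proofs are in the appendices.

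\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$, and $a\vee b=\max(a,b)$. The Euclidean, operator, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$, and $\|\cdot\|_F$, and $\im$ is the imaginary unit. Radii satisfy $R\ge1$, we take $\eps,\delta\in(0,1)$, and $C$ denotes universal constants. The notation $\Ot$ hides polynomials in $R$ and in logarithms of the other parameters, but \emph{no} dependence on $d$. Upper bounds count real numbers stored and real arithmetic operations, including exponentials and random draws.

\section{Uniform Summaries}\label{sec:setup}

\begin{definition}[\textbf{Kernel sums and uniform error}]\label{def:sum}
Let $k$ be a reproducing kernel on a set $\mathcal X$ with $k(x,x)\le1$. A \emph{kernel sum} is a function $F(y)=\sum_{i=1}^na_ik(y,x_i)v_i$, where $x_i\in\mathcal X$, $a$ is a probability vector, and the $v_i$ are Euclidean vectors of norm at most $1$. The \emph{uniform error} of an approximation $\widehat F$ is $\sup_{y\in\mathcal X}\|F(y)-\widehat F(y)\|$.
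\end{definition}

With $v_i=1$, this is the kernel max seminorm of \citet{lrt} with every point of $\mathcal X$ as a query. A uniform guarantee continues to hold when queries are chosen after seeing the summary, as they are in optimization and in autoregressive generation. Our first result, proved in App.~\ref{app:synthetic}, needs no assumption on the kernel, the domain, or the data.

\begin{theorem}[\textbf{Thinning with synthetic points}]\label{thm:synthetic}
For every kernel sum $F$ and integer $m\ge1$, there are $z_1,\dots,z_{2m}\in\mathcal X$ and vectors $u_l$ with $\|u_l\|\le1/m$ such that $\sum_{l}k(\cdot,z_l)u_l$ has uniform error at most $1/m$.
\end{theorem}

The rate cannot be improved, as the identity kernel on $4m$ equally weighted points shows. The proof chains two classical steps. Sampling leaves a residual of Hilbert norm $m^{-1/2}$ \citep{pisier}, and $m$ greedy steps make the uniform norm a further factor $m^{-1/2}$ smaller. The second step is the energy argument of \citet{fk}, and related gains appear in Frank--Wolfe duality gaps \citep{clarkson} and greedy interpolation \citep{wsh}.

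Each greedy step must find a query with large error. This is a nonconvex problem in $d$ variables, so Thm.~\ref{thm:synthetic} does not yield an efficient algorithm.

\section{Corrected Thinning}\label{sec:main}

We now fix the Gaussian kernel $k(y,z)=e^{-\|y-z\|^2/2}$ on $\R^d$. Corrected Thinning (CT, Alg.~\ref{alg:ct}) keeps a random subsample and a sketch of the error that this subsample makes.

CT maintains nested subspaces $V_1\subseteq\dots\subseteq V_J$, where $V_j$ is spanned by about $2^j$ random input points. Let $z_{ij}$ be the projection of the input $z_i$ onto $V_j$ at the time $z_i$ is processed, and set $z_{i0}=0$ and $z_{i,J+1}=z_i$. These points trace a path from $0$ to $z_i$. For $j\in[J+1]$, $\tau\in[0,1]$, and $w\in\R^d$, define
\begin{equation}\label{eq:features}
p_{ij}(\tau)=(1-\tau)z_{i,j-1}+\tau z_{ij},\qquad
\varphi_{ij}(w,\tau)=\frac{\partial}{\partial\tau}\exp\Big(\frac{\|p_{ij}(\tau)\|^2-\|z_i\|^2}{2}-\im\ip{w}{p_{ij}(\tau)}\Big).
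\end{equation}

\begin{algorithm}
\caption{Corrected Thinning (CT)}\label{alg:ct}
\textbf{Input:} a stream of points $z_i\in\R^d$ with weights $a_i\ge0$, and a budget $m=2^J\ge2$.

Draw independent $w_l\sim N(0,I_d)$ and $\tau_l\sim\mathrm{Unif}[0,1]$ for $l\in[m]$. Set $s_0$, $s_1$, $U_{jl}$ to zero and $V_j=\{0\}$ for $j\in[J]$, $l\in[m]$. For each input $(z_i,a_i)$:
\begin{enumerate}\itemsep0pt
\item \emph{Thin.} With probability $1\wedge ma_i$, store $z_i$ with weight $\hat a_i=a_i\vee\frac1m$. Otherwise let $\hat a_i=0$. Put $c_i=a_i-\hat a_i$.
\item \emph{Project.} Independently draw $\chi_i\sim\mathrm{Unif}[0,1]$. Enlarge $V_j$ by $z_i$ for each $j$ with $\chi_i\le2^ja_i$. Then compute the projections $z_{i1},\dots,z_{iJ}$.
\item \emph{Correct.} Add $c_ie^{-\|z_i\|^2/2}(1,z_i)$ to $(s_0,s_1)$. Add $c_i\varphi_{ij}(w_l,\tau_l)(z_i-p_{ij}(\tau_l))$ to $U_{jl}\in\mathbb C^d$ for all $j\in[J]$, $l\in[m]$.
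\end{enumerate}
\textbf{Return}, with $P_j$ the projection onto the final $V_j$, the function
\[
\widehat F(y)=\sum_i\hat a_ik(y,z_i)+e^{-\|y\|^2/2}(s_0+\ip y{s_1})+\sum_{j=1}^J\frac{e^{-\|y-P_jy\|^2/2}}m\,\mathrm{Re}\sum_{l=1}^me^{\im\ip{w_l}{P_jy}}\,y^\top U_{jl}.
\]
\end{algorithm}

Our main result is proved in App.~\ref{app:main}.

\begin{theorem}[\textbf{Dimension-free quality of CT}]\label{thm:main}
Fix a stream of at most $n$ points with $\|z_i\|\le R$ and $\sum_ia_i\le1$. Let $F=\sum_ia_ik(\cdot,z_i)$ and $\ell=\lceil\log(8nmR/\delta)\rceil$. With probability at least $1-\delta$, CT satisfies
\[
\sup_{\|y\|\le R}\Big(|F(y)-\widehat F(y)|+\|\nabla F(y)-\nabla\widehat F(y)\|\Big)\le\frac{(R\ell)^C}{m},
\]
and its memory, its time per input, and its time to evaluate $\widehat F$ and $\nabla\widehat F$ are all $O(d(m+\ell)\log m)$.
\end{theorem}

At a single query the rate is easy to explain. Subsampling leaves a residual of Hilbert norm $m^{-1/2}$, and $m$ random Fourier features \citep{rr} estimate that residual with a further factor $m^{-1/2}$. Uniformity is the obstacle. Over an $r$-dimensional ball, the error of random features grows by a factor $\sqrt r$ \citep{ss}, which would return us to $\sqrt d/m$.

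CT offsets this factor with structure that \emph{every} bounded dataset has: after about $r$ directions are removed, the remaining second moment has operator norm about $1/r$. We expand the kernel to first order along the path \eqref{eq:features}. The remainder on the $j$th segment is nonlinear only in the roughly $2^j$ coordinates of $V_j$, so uniformity costs $2^{j/2}$. It also contains two factors whose second moments are of order $2^{-j}$. We store one factor as a vector and absorb the other into the feature $\varphi_{ij}$. The matrix with columns $U_{jl}$ is then spread out on both sides, and its operator norm gains the $2^{-j/2}$ that we need. An expansion with only one small factor would not give this gain.

Sparse and random-feature approximations were combined in Scatterbrain \citep{scatter}, and \citet{chen} combine a coreset with exactly stored low-order moments. Step~2 is a sampling form of online PCA with spectral guarantees \citep{opca}. To our knowledge, the multiscale expansion and its uniform analysis are new.

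\section{Compressing Attention}\label{sec:attn}

Given keys $x_i$ and values $v_i$ in $\R^d$, attention over the first $t$ tokens is
\[
A_t(q)=\sum_{i\le t}\pi_{ti}(q)v_i\qquad\text{for}\qquad\pi_{ti}(q)=\frac{e^{\ip q{x_i}}}{\sum_{j\le t}e^{\ip q{x_j}}}.
\]
We absorb the usual scaling into the keys and queries and assume $\|x_i\|,\|q\|\le R$. The $\gamma$-boundedness condition of \citet{lrt} is then $R^2=\gamma\log n$.

\subsection{The optimal cache size}

\begin{definition}[\textbf{Attention cache}]
A \emph{cache of size $M$} consists of triples $(\tilde x_l,\tilde v_l,\tilde w_l)\in\R^d\times\R^d\times\R$ for $l\in[M]$. It outputs $\widehat A(q)=\sum_le^{\ip q{\tilde x_l}}\tilde v_l/\sum_le^{\ip q{\tilde x_l}}\tilde w_l$, and its \emph{error} is $\sup_{\|q\|\le R}\|\widehat A(q)-A_n(q)\|$.
\end{definition}

A cache is evaluated by one ordinary attention call with values $(\tilde v_l,\tilde w_l)$, followed by a division. The weights $\tilde w_l$ may be negative. The definition covers coresets, reweighted coresets such as WildCat \citep{wildcat}, and trained synthetic caches \citep{cartridges}. App.~\ref{app:cache} proves the following.

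\begin{theorem}[\textbf{Optimal cache size}]\label{thm:cache}
Suppose $\|v_i\|\le1$ and $\eps\le\frac14$.
\begin{enumerate}\itemsep0pt
\item[(a)] For all $n$ and $d$, every input has a cache of size at most $10e^{R^2}/\eps$ and error at most $\eps$.
\item[(b)] If $d\ge e^{R^2}/\eps$, some input requires size at least $e^{R^2}/(7\eps)$ for error $\eps$.
\item[(c)] If $d\ge4M$, there is an input on which every size-$M$ cache whose keys are input keys has error at least $1/(5\sqrt M)$, whatever its values and weights.
\end{enumerate}
\end{theorem}

In high dimensions and at fixed $R$, every eviction rule therefore needs order $\eps^{-2}$ keys, while order $\eps^{-1}$ synthetic keys suffice.

\subsection{Streaming attention in optimal memory}

During generation, each token depends on earlier approximate outputs and hence on the algorithm's randomness. We call a stream \emph{adaptive} if $(x_t,v_t)$ may depend arbitrarily on the entire functions $\widehat A_1,\dots,\widehat A_{t-1}$ returned so far. Our next result, proved in App.~\ref{app:stream}, covers such streams.

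\begin{theorem}[\textbf{Streaming attention}]\label{thm:stream}
There is a one-pass algorithm using $\Ot(de^{R^2}/\eps)$ memory and time per token or query with the following guarantee. For every adaptive stream of $n$ tokens whose nonzero value norms lie within a factor $W$ of each other, with probability at least $1-\delta$,
\begin{equation}\label{eq:stream}
\|\widehat A_t(q)-A_t(q)\|\le\eps\sum_{i\le t}\pi_{ti}(q)\|v_i\|\qquad\text{for all $t\in[n]$ and all $\|q\|\le R$.}
\end{equation}
The hidden factor is polynomial in $R$ and $\log(nW/(\eps\delta))$.
\end{theorem}

The right side of \eqref{eq:stream} is at most $\eps\max_i\|v_i\|$. By Cauchy--Schwarz it is also at most $\eps\|\pi_t(q)\|(\sum_{i\le t}\|v_i\|^2)^{1/2}$, the target of \citet{balancekv} and \citet{chen}.

The algorithm has three parts. First, the numerator of attention is a rescaled gradient of a Gaussian kernel sum in $\R^{2d}$, so Thm.~\ref{thm:main} applies. Second, a deterministic rule recenters the keys $\Ot(1)$ times, which reduces the factor $e^{2R^2}$ of Thinformer to $e^{R^2}$. \citet{chen} obtained $e^{(1+o(1))R^2}$ by recentering within a recursive partition. Third, each dyadic block of tokens has its own copy of CT, which is not used until the block is complete. This follows the sketch-switching idea of \citet{bjwy} and \citet{wz}. Merging uniform coresets is also robust to adaptivity \citep{braverman}, but it retains the extra $\sqrt d$.

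\begin{table}[t]
\centering\small
\caption{\textbf{Memory for $\eps$-accurate attention}, up to logarithmic factors. Thinformer controls each output coordinate, and the other rows control Euclidean error. \citet{chen} take $d$ polylogarithmic in $n$ and do not track its exponent.}\label{tab}
\begin{tabular}{lll}\toprule
\textbf{Method}&\textbf{Memory}&\textbf{Setting}\\\midrule
Thinformer \citep{lrt}&$d^{3/2}e^{2R^2}/\eps$&offline\\
BalanceKV \citep{balancekv}&$d^{3/2}e^{2R^2}/\eps$&fixed stream and queries\\
\citet{chen}&$\mathrm{poly}(d)\,e^{(1+o(1))R^2}/\eps$&fixed stream and queries\\
\citet{lak}&$d^{3/2}e^{(1+o(1))R^2}/\eps$&offline, all queries\\
\textbf{Thm.~\ref{thm:stream}}&$d\,e^{R^2}/\eps$&adaptive stream, all queries\\\bottomrule
\end{tabular}
\end{table}

Tab.~\ref{tab} compares the guarantees. Refinements of attention coresets \citep[e.g.,][]{cohen} cannot remove the gap, since \citet{lak} show that a coreset needs $\Omega(\sqrt de^{R^2}/\eps)$ key--value pairs. The same authors prove that any summary needs $\Omega(de^{R^2}/\eps)$ bits. For completeness, App.~\ref{app:lower} derives the following version of their bound.

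\begin{proposition}[\textbf{Memory lower bound for attention}]\label{prop:bits}
Let $\eps\le\frac1{128}$, $N=\lfloor e^{R^2}/(64\eps)\rfloor$, and $d\ge4\log(2N)\,\big(R^4\vee(2N)^{2/\lfloor R^2\rfloor}\big)$. Any summary of $N$ tokens with unit-norm values that has error at most $\eps$ at all queries, with probability $\frac12$, needs $\Omega(de^{R^2}/\eps)$ bits.
\end{proposition}

When $R^2=\gamma\log n$ for fixed $\gamma$ and $N\le n$, the condition asks only for $d$ of order $\log^3n$. Some condition is necessary, because \citet{chen} achieve memory sublinear in $1/\eps$ when both $d$ and $R$ are small.

\section{Compressing Density Estimates}\label{sec:kde}

For density estimation, the radius restriction in Thm.~\ref{thm:main} can be removed. Consider a kernel
\begin{equation}\label{eq:mixture}
k(x,y)=\int_0^\infty e^{-t\|x-y\|^2}\,d\varpi(t)\quad\text{with}\quad\int(t^b+t^{-b})\,d\varpi(t)<\infty\text{ for some }b>0,
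\end{equation}
where $\varpi$ is a probability measure. The Gaussian, Laplace, Mat\'ern, and inverse multiquadric kernels have this form.

\begin{corollary}[\textbf{Optimal density summaries}]\label{cor:kde}
Fix a kernel \eqref{eq:mixture}. From $\Ot(\eps^{-2})$ samples of any distribution on $\R^d$, one can build in $\Ot(d\eps^{-4})$ time a summary of $F(y)=\E k(y,X)$ with $\Ot(d/\eps)$ memory and query time whose uniform error on $\R^d$ is at most $\eps$ with probability $1-\delta$. For the Gaussian kernel, $\Omega(d/\eps)$ bits are necessary for every $d\ge1$, $\eps\le\frac1{16}$, and $\delta\le\frac12$.
\end{corollary}

See App.~\ref{app:kde} for the proof. Optimal coresets store order $(d^{3/2}/\eps)\wedge(d/\eps^2)$ numbers, up to logarithms \citep{pt}. Structured random features with uniform guarantees on a bounded domain also use $\Ot(d/\eps^2)$ \citep{cn}.

\section*{Impact Statement}

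This work identifies how much memory attention and density estimation require in the worst case, and shows that selecting tokens cannot reach that limit. The results are theoretical. We have not optimized the logarithmic factors, analyzed round-off during the stream, or run experiments. The output of CT is a data structure and not a list of points. Whether the point sets of Thms.~\ref{thm:synthetic} and~\ref{thm:cache} can be found in polynomial time for the Gaussian kernel remains open.

\small
\normalsize

\appendix
\section{Appendix Notation and Tools}

For a scalar random variable, let $[X]_p=(\E|X|^p)^{1/p}$. We write $\circ$ for the entrywise product and use the following known results.

\begin{enumerate}
\item[(T1)] \emph{Matrix moment bounds} \citep[Thm.~A.1, with symmetrization and Hermitian dilation]{cgt}. Let $X_i$ be independent complex matrices with at most $N$ rows and columns. Let $p\ge2$, $h=p+\log N$, and $b=[\max_i\|X_i\|_\op]_p$. If the $X_i$ are positive semidefinite (PSD), then $[\|\sum_iX_i\|_\op]_p\le C(\|\sum_i\E X_i\|_\op+hb)$. If they are centered, then $[\|\sum_iX_i\|_\op]_p\le C(\sqrt{hv}+hb)$ for $v=\|\sum_i\E X_iX_i^*\|_\op\vee\|\sum_i\E X_i^*X_i\|_\op$.
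\item[(T2)] For Hermitian $H$ fixed and $Y$ random, $\E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\E e^Y)$ \citep[Cor.~3.3]{tropp}.
\item[(T3)] If $f$ is convex and $\kappa$-Lipschitz and $\sigma$ is a vector of independent uniform signs, then $\P(f(\sigma)>\E f(\sigma)+x)\le e^{-x^2/(8\kappa^2)}$ \citep[Thm.~6.10]{blm}.
\item[(T4)] An $s\times r$ standard Gaussian matrix has operator norm above $\sqrt s+\sqrt r+x$ with probability at most $e^{-x^2/2}$ \citep[Thm.~II.13]{ds}.
\item[(T5)] \emph{Schur's inequality.} If $\Gamma$ is PSD, then $\|\Gamma\circ M\|_\op\le\max_i\Gamma_{ii}\,\|M\|_\op$ for every $M$.
\end{enumerate}

\section{Proof of Thm.~\ref{thm:synthetic}: Thinning with synthetic points}\label{app:synthetic}

Let $\mathcal H$ be the Hilbert space of vector-valued functions whose coordinates lie in the reproducing kernel Hilbert space of $k$. Then $\ip h{k(\cdot,y)u}_{\mathcal H}=\ip{h(y)}u$ and $\|k(\cdot,y)u\|_{\mathcal H}\le\|u\|$.

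Draw $m$ independent indices from $a$, and let $F_0$ be the average of the corresponding terms $k(\cdot,x_i)v_i$. Since $\E\|F-F_0\|_{\mathcal H}^2\le1/m$, we can fix an outcome for which $h=F-F_0$ has $\|h\|_{\mathcal H}^2\le1/m$. While some $y$ has $\|h(y)\|>1/m$, subtract $k(\cdot,y)u$ from $h$, where $u=h(y)/(m\|h(y)\|)$. This lowers $\|h\|_{\mathcal H}^2$ by at least
\[
2\|h(y)\|/m-1/m^2>1/m^2,
\]
so it happens fewer than $m$ times. Take $F_0$ plus the subtracted terms, padded with zero terms. \qed

\section{Proof of Thm.~\ref{thm:main}: Dimension-free quality of CT}\label{app:main}

In this appendix, $X\lesssim Y$ means $X\le(R\ell)^CY$. Let $r_{ij}=z_i-z_{ij}$ and $\Delta_{ij}=z_{ij}-z_{i,j-1}=r_{i,j-1}-r_{ij}$. The subspaces are nested at all times, so $r_{ij}$, $\Delta_{ij}$, and $p_{ij}(\tau)$ have norm at most $\|z_i\|\le R$. These vectors lie in the span of the input, whose dimension is at most $n$. We apply (T1) and (T2) within this span, which is why $d$ never appears.

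Put $V_{J+1}=\R^d$ and $P_{J+1}=I$. For $j\in[J+1]$, define
\[
U_j(w,\tau)=\sum_ic_i\varphi_{ij}(w,\tau)(z_i-p_{ij}(\tau)),\qquad H_j(y)=\E_{w,\tau}\big[e^{\im\ip wy}U_j(w,\tau)\big],
\]
where $w\sim N(0,I_d)$ and $\tau\sim\mathrm{Unif}[0,1]$. Let $\bU_j$ be the matrix with columns $U_j(w_l,\tau_l)$. Set $\widehat H_j(y)=\frac1m\sum_le^{\im\ip{w_l}y}U_j(w_l,\tau_l)$ for $j\le J$, and $\widehat H_{J+1}=0$. With $E_j=H_j-\widehat H_j$, define
\[
\eta_j=\sup_{(y,\alpha,u)\in\Theta_j}\|\alpha E_j(y)+\partial_uE_j(y)\|,\qquad
\Theta_j=\{(y,\alpha,u)\in V_j\times\R\times V_j:\|y\|\le R,\ \alpha^2+\|u\|^2\le1\},
\]
where $\partial_u$ is the directional derivative. The proof uses four lemmas. The first reduces the theorem to bounding the $\eta_j$.

\begin{lemma}[\textbf{Multiscale expansion}]\label{lem:expand}
For $\|y\|\le R$,
\[
|F(y)-\widehat F(y)|+\|\nabla F(y)-\nabla\widehat F(y)\|\le4R\sum_{j=1}^{J+1}\eta_j.
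\]
\end{lemma}
\begin{proof}
Along any path $p(\tau)$, the derivative of $e^{\ip yp}(1+\ip y{z-p})$ is $\ip y{z-p}\,\partial_\tau e^{\ip yp}$. Integrating along our path from $0$ to $z_i$ gives
\begin{equation}\label{eq:taylor}
e^{\ip y{z_i}}=1+\ip y{z_i}+\sum_{j=1}^{J+1}\int_0^1\ip y{z_i-p_{ij}(\tau)}\,\partial_\tau e^{\ip y{p_{ij}(\tau)}}\,d\tau.
\end{equation}
For $p\in V_j$ we have $\E_we^{\|p\|^2/2+\im\ip w{P_jy-p}}=e^{-\|P_jy\|^2/2+\ip yp}$. The segment $p_{ij}$ lies in the final $V_j$, so differentiating in $\tau$ yields
\[
e^{-\|y-P_jy\|^2/2}\,\E_w\big[e^{\im\ip w{P_jy}}\varphi_{ij}(w,\tau)\big]=e^{-(\|y\|^2+\|z_i\|^2)/2}\,\partial_\tau e^{\ip y{p_{ij}(\tau)}}.
\]
Multiply \eqref{eq:taylor} by $c_ie^{-(\|y\|^2+\|z_i\|^2)/2}$ and sum over $i$. With $g_j(y)=e^{-\|y-P_jy\|^2/2}$, we obtain
\[
F(y)-\sum_i\hat a_ik(y,z_i)=e^{-\|y\|^2/2}(s_0+\ip y{s_1})+\sum_{j=1}^{J+1}g_j(y)\,y^\top H_j(P_jy).
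\]
Hence $F(y)-\widehat F(y)=\sum_jg_j(y)\,\mathrm{Re}\,y^\top E_j(P_jy)$. Since $g_j\le1$ and $\|\nabla g_j\|\le1$, the $j$th term has absolute value at most $R\eta_j$ and gradient norm at most $(2R+1)\eta_j$.
\end{proof}

The second shows that the online projections leave residuals with small second moments.

\begin{lemma}[\textbf{Online residuals}]\label{lem:online}
With probability at least $1-2Jne^{-\ell}$ over $(\chi_i)$, we have $\dim V_j\le2^{j+1}+\ell$ for $j\in[J]$ and
\begin{equation}\label{eq:flat}
\Big\|\sum_ia_ir_{ij}r_{ij}^\top\Big\|_\op\le2R^2(\ell+1)\,2^{-j}\qquad\text{for }0\le j\le J+1.
\end{equation}
\end{lemma}
\begin{proof}
A sum $X$ of independent Bernoulli variables with mean at most $\nu$ has $\E e^X\le e^{2\nu}$. Therefore
\begin{equation}\label{eq:count}
\P(X>2\nu+\ell)\le e^{-\ell},
\end{equation}
which bounds the dimensions. The cases $j=0$ and $j=J+1$ of \eqref{eq:flat} are immediate.

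Fix $j\in[J]$. Let $\tilde r_i$ be the component of $z_i$ orthogonal to $V_j$ just \emph{before} step $i$. Let $X_i=\mathbf 1[\chi_i\le2^ja_i]\,\tilde r_i\tilde r_i^\top/R^2$, with conditional mean $Y_i=(1\wedge2^ja_i)\,\tilde r_i\tilde r_i^\top/R^2$ given the past. The vectors $\tilde r_i$ of the inserted points are mutually orthogonal, so $\sum_iX_i\preceq I$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\E[e^{-X_i}\mid\text{past}]\preceq-Y_i/2$. By (T2), $\operatorname{tr}\exp\sum_{i\le t}(Y_i/2-X_i)$ is a supermartingale with initial value at most $n$. By Markov's inequality, $\sum_i(Y_i/2-X_i)\preceq\ell I$ except with probability $ne^{-\ell}$, and then $\|\sum_iY_i\|_\op\le2(\ell+1)$.

Finally, $r_{ij}=0$ if $z_i$ is inserted. Otherwise $r_{ij}=\tilde r_i$ and $2^ja_i<1$. In both cases $a_ir_{ij}r_{ij}^\top\preceq2^{-j}R^2Y_i$.
\end{proof}

From now on, condition on coins $(\chi_i)$ for which the conclusions of Lem.~\ref{lem:online} hold. This fixes all paths and subspaces. The $c_i$ remain independent of each other and of $(w_l,\tau_l)$, and
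\begin{equation}\label{eq:c}
\E c_i=0,\qquad|c_i|\le1/m,\qquad\E c_i^2\le a_i/m.
\end{equation}
The third lemma uses both small factors in \eqref{eq:taylor}.

\begin{lemma}[\textbf{Norms of the correction}]\label{lem:norms}
For $j\in[J+1]$, $\ [\|\bU_j\|_F]_{2\ell}\lesssim1$ and $[\|\bU_j\|_\op]_{2\ell}\lesssim2^{-j/2}$.
\end{lemma}
\begin{proof}
We drop the index $j$ from $p_{ij}$, $\Delta_{ij}$, and $\varphi_{ij}$. From \eqref{eq:features},
\[
\varphi_i(w,\tau)=\big(\ip{p_i}{\Delta_i}-\im\ip w{\Delta_i}\big)\,e^{(\|p_i\|^2-\|z_i\|^2)/2-\im\ip w{p_i}},
\]
so $|\varphi_i(w,\tau)|\le R^2+|\ip w{\Delta_i}|$. Gaussian tails show that $\beta=\max_{i,l}|\varphi_i(w_l,\tau_l)|$ has $[\beta]_{2\ell}\lesssim1$.

\emph{The feature matrix.} Let $\bB=(\sqrt{a_i}\,\varphi_i(w_l,\tau_l))_{i,l}$. Its columns are i.i.d.\ and have norm at most $\beta$. Differentiate the identity $\E_we^{(\|p\|^2+\|p'\|^2)/2-\im\ip w{p-p'}}=e^{\ip p{p'}}$ in both $p$ and $p'$. For fixed $\tau$, this gives
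\[
\E_w[\varphi_i\overline{\varphi_{i'}}]=\Gamma_{ii'}\big(\ip{\Delta_i}{\Delta_{i'}}+\ip{\Delta_i\otimes p_i}{p_{i'}\otimes\Delta_{i'}}\big),\qquad
\Gamma_{ii'}=e^{\ip{p_i}{p_{i'}}-(\|z_i\|^2+\|z_{i'}\|^2)/2}.
\]
The matrix $\Gamma$ is PSD with diagonal at most $1$. By \eqref{eq:flat}, the matrix with rows $\sqrt{a_i}\Delta_i$ has operator norm $\lesssim2^{-j/2}$. By (T5) applied to Gram matrices, the matrices with rows $\sqrt{a_i}\Delta_i\otimes p_i$ and $\sqrt{a_i}p_i\otimes\Delta_i$ have norms at most $R$ times as large. A second use of (T5) shows that the second-moment matrix of a column of $\bB$ has norm $\lesssim2^{-j}$ for each $\tau$, and hence after averaging over $\tau$. Since $2^j\le2m$, the PSD case of (T1) gives
\begin{equation}\label{eq:B}
[\|\bB\|_\op^2]_\ell\lesssim m2^{-j}+1\lesssim m2^{-j}.
\end{equation}

\emph{The correction.} Because $z_i-p_i(\tau)=(1-\tau)r_{i,j-1}+\tau r_{ij}$, the matrix $\bU_j$ is a sum of two terms. Each is a diagonal contraction applied to the columns of a matrix
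\[
\bM=\sum_ic_ir_if_i^\top,\qquad f_i=(\varphi_i(w_l,\tau_l))_{l\in[m]},
\]
where $(r_i)$ is $(r_{i,j-1})$ or $(r_{ij})$. Condition on $(w_l,\tau_l)$. By \eqref{eq:c} and $\|f_i\|^2\le m\beta^2$, the summands are independent and centered with Frobenius norm at most $R\beta/\sqrt m$. Their two variances satisfy
\[
\Big\|\sum_i\E c_i^2\|f_i\|^2r_ir_i^\top\Big\|_\op\le\beta^2\Big\|\sum_ia_ir_ir_i^\top\Big\|_\op\lesssim\beta^22^{-j},\qquad
\Big\|\sum_i\E c_i^2\|r_i\|^2\bar f_if_i^\top\Big\|_\op\le\frac{R^2\|\bB\|_\op^2}m.
\]
Apply the centered case of (T1), then integrate over $(w_l,\tau_l)$ using \eqref{eq:B}. The result is $[\|\bM\|_\op]_{2\ell}\lesssim2^{-j/2}+m^{-1/2}\lesssim2^{-j/2}$. Applying (T1) to the vectorized summands, whose total variance is at most $R^2\beta^2$, gives $[\|\bM\|_F]_{2\ell}\lesssim1$.
\end{proof}

The last lemma trades this small operator norm against the dimension of $V_j$.

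\begin{lemma}[\textbf{Uniform error at each scale}]\label{lem:scale}
For $j\in[J+1]$, $[\eta_j]_\ell\lesssim1/m$.
\end{lemma}
\begin{proof}
For $\theta=(y,\alpha,u)\in\Theta_j$, define $\xi(\theta)\in\mathbb C^m$ by $\xi_l(\theta)=(\alpha+\im\ip{w_l}u)e^{\im\ip{w_l}y}$. Write $\E'$ for expectation over $(w_l,\tau_l)_{l\in[m]}$ alone. Then $\alpha H_j(y)+\partial_uH_j(y)=\frac1m\E'[\bU_j\xi(\theta)]$.

\emph{The last scale.} Since $\E'\|\xi(\theta)\|^2\le m$, Cauchy--Schwarz gives $\eta_{J+1}\le(\E'\|\bU_{J+1}\|_\op^2/m)^{1/2}$. Jensen's inequality and Lem.~\ref{lem:norms} yield $[\eta_{J+1}]_\ell\lesssim1/m$.

\emph{The other scales.} Let $j\le J$ and $s=2^j\le m$. Here $\alpha\widehat H_j(y)+\partial_u\widehat H_j(y)=\frac1m\bU_j\xi(\theta)$, an average of $m$ terms that are i.i.d.\ given $(c_i)$. Symmetrization with independent signs $\sigma\in\{\pm1\}^m$ gives
\begin{equation}\label{eq:sym}
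[\eta_j]_\ell\le\frac2m\,[Z]_\ell\qquad\text{for}\qquad Z=\sup_{\theta\in\Theta_j}\|\bU_j(\sigma\circ\xi(\theta))\|.
\end{equation}
Let $\Lambda$ be the largest operator norm of a matrix whose rows are $s$ of the vectors $P_jw_l$, and let $\kappa=1+\Lambda/\sqrt s$. There are at most $m^s$ such matrices, and $\dim V_j\lesssim s$. So (T4) and a union bound give $[\kappa]_{4\ell}\lesssim1$.

Now condition on everything except $\sigma$. Split $\xi(\theta)=\xi'+\xi''$, where $\xi'$ holds the $s$ entries of largest modulus. For every $\theta$,
\[
\|\xi'\|\le\sqrt s+\Lambda=\kappa\sqrt s,\qquad\text{and hence}\qquad\max_l|\xi''_l|\le\kappa.
\]
The first part contributes at most $\kappa\sqrt s\|\bU_j\|_\op$ for every $\sigma$. For the second, $\sigma\mapsto\|\bU_j\operatorname{diag}(\xi'')\sigma\|$ is convex and $\kappa\|\bU_j\|_\op$-Lipschitz, with mean at most $\kappa\|\bU_j\|_F$. By (T3), for each $\theta$ and $x\ge0$,
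\begin{equation}\label{eq:point}
\P_\sigma\Big(\|\bU_j(\sigma\circ\xi(\theta))\|>\kappa\|\bU_j\|_F+\kappa\|\bU_j\|_\op(\sqrt s+x)\Big)\le e^{-x^2/8}.
\end{equation}

Choose a net $\mathcal N\subset\Theta_j$ that approximates both $y$ and $(\alpha,u)$ within $\zeta=m^{-3/2}$. The volume bound allows $\log|\mathcal N|\le(2\dim V_j+1)\log(3R/\zeta)\lesssim s$. Since $\|P_jw_l\|\le\Lambda$, moving $\theta$ to the net changes each $\xi_l$ by at most $(1+\Lambda)^2\zeta\le\kappa^2m\zeta$. It therefore changes $\xi(\theta)$ by at most $\kappa^2$ in norm. Take a union bound in \eqref{eq:point} over $\mathcal N$ and integrate the tail to get
\[
(\E_\sigma Z^\ell)^{1/\ell}\lesssim\kappa^2\big(\|\bU_j\|_F+\sqrt s\,\|\bU_j\|_\op\big).
\]
H\"older's inequality and Lem.~\ref{lem:norms} give $[Z]_\ell\lesssim1$, and \eqref{eq:sym} completes the proof.
\end{proof}

By Lem.~\ref{lem:scale} and Markov's inequality, $\sum_j\eta_j\le e\sum_j[\eta_j]_\ell\lesssim1/m$ except with probability $e^{-\ell}$. Lem.~\ref{lem:expand} turns this into the stated error bound. By \eqref{eq:count}, Step~1 stores at most $2m+\ell$ points except with probability $e^{-\ell}$. The total failure probability is at most $(2J+2)ne^{-\ell}\le\delta$.

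CT stores the subsample, an orthonormal basis of each $V_j$, and the vectors $w_l$ and $U_{jl}$, which is $O((m+\ell)J)$ vectors in all. An update, a function evaluation, or a gradient evaluation uses $O(1)$ inner products and vector additions per stored vector. \qed

\medskip
In the applications, we stop a copy of CT and let it return $0$ if it exceeds these size bounds. Its resource bounds then hold surely, and its failure probability is still at most $\delta$.

\section{Proof of Thm.~\ref{thm:cache}: Optimal cache size}\label{app:cache}

We first record a lower bound on softmax denominators. For weights $\omega_i>0$ and a center $\mu$, define
\begin{equation}\label{eq:tilt}
b_i=\omega_ie^{\|\mu\|^2/2-\ip\mu{x_i}},\qquad S=\sum_ib_i,\qquad\nu=\frac1S\sum_ib_ix_i.
\end{equation}
Jensen's inequality gives, for every $q$,
\begin{equation}\label{eq:jensen}
\sum_i\omega_ie^{\ip q{x_i}}=e^{-\|\mu\|^2/2}\sum_ib_ie^{\ip{q+\mu}{x_i}}\ge Se^{\ip\mu\nu-\|\mu\|^2/2}\,e^{\ip q\nu}.
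\end{equation}

\paragraph{Part (a).}
Write $A_n=N/D$ with $D(q)=\sum_ie^{\ip q{x_i}}$. Take $\omega_i=1$ and choose $\mu$ to minimize $S$, which is smooth and coercive in $\mu$. Stationarity says $\nu=\mu$, so \eqref{eq:jensen} gives $D(q)\ge Se^{\ip q\mu}$.

Let $Z=\sum_ie^{\|x_i-\mu\|^2/2}\le e^{R^2/2}S$ and $a_i=e^{\|x_i-\mu\|^2/2}/Z$. For the Gaussian kernel sum $F(q)=\sum_ia_ik(q,x_i-\mu)(v_i,1)/\sqrt2$, we have
\[
(N(q),D(q))=\sqrt2\,Ze^{\|q\|^2/2+\ip q\mu}F(q).
\]
Replace $F$ by its approximation from Thm.~\ref{thm:synthetic} with $m=\lceil4e^{R^2}/\eps\rceil$. The result,
\[
(\widehat N(q),\widehat D(q))=\sqrt2Z\sum_le^{-\|z_l\|^2/2}e^{\ip q{z_l+\mu}}u_l,
\]
defines a cache of size $2m\le10e^{R^2}/\eps$. For $\|q\|\le R$, it satisfies $\|\widehat N-N\|+|\widehat D-D|\le2e^{R^2}D/m\le\eps D/2$. Thus $\widehat D\ge D/2$, and the error is at most $\eps$ because
\begin{equation}\label{eq:ratio}
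\|\widehat N/\widehat D-N/D\|\le\big(\|\widehat N-N\|+\|N/D\|\,|\widehat D-D|\big)/\widehat D.
\end{equation}

\paragraph{Part (b).}
Let $M\ge1$ be the largest integer below $e^{R^2}/(7\eps)$. Take $2M$ keys $Re_i$ with values $e_i$, and use the keys as queries. The output matrix is $((e^{R^2}-1)I+\mathbf1\mathbf1^\top)/(e^{R^2}-1+2M)$. Its singular values are at least $s=(1+2M/(e^{R^2}-1))^{-1}$.

A cache of size at most $M$ has outputs in an $M$-dimensional subspace. By the Eckart--Young theorem, one of the $2M$ queries has error at least $s/\sqrt2$. Since $R\ge1$ and $\eps\le\frac14$,
\[
\frac1s\le\Big(\frac14+\frac2{7(1-1/e)}\Big)\frac1\eps<\frac1{\sqrt2\,\eps},
\]
so this error exceeds $\eps$.

\paragraph{Part (c).}
Take $4M$ keys $Re_i$ with values $\sigma_ie_1$, where half the signs $\sigma_i$ are positive. The cache omits some set $T$ of $M$ positive and $M$ negative keys. Let $s=(2M)^{-1/2}$ and $q=\frac sR\sum_{i\in T}\sigma_ie_i$, so that $\|q\|\le R$. Since $q$ is orthogonal to every retained key, $\widehat A(q)=\widehat A(-q)$. But $A_n(\pm q)=\pm\tanh(s/2)e_1$, and $\tanh(s/2)\ge s/3\ge1/(5\sqrt M)$. \qed

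\section{Proof of Thm.~\ref{thm:stream}: Streaming attention}\label{app:stream}

Consider a stream with weights $\omega_i>0$ within a factor $W$ of each other and vectors $\|\bar v_i\|\le1$. Put
\[
N_t(q)=\sum_{i\le t}\omega_ie^{\ip q{x_i}}\bar v_i,\qquad D_t(q)=\sum_{i\le t}\omega_ie^{\ip q{x_i}}.
\]
We will maintain $\widehat N_t$ with
\begin{equation}\label{eq:goal}
\|\widehat N_t(q)-N_t(q)\|\le\tfrac\eps3D_t(q)\qquad\text{for all $t$ and all }\|q\|\le R.
\end{equation}
This suffices. For the attention numerator, run one copy with $\omega_i=\|v_i\|$ and $\bar v_i=v_i/\|v_i\|$, skipping zero values. For the denominator, run another with $\omega_i=1$ and $\bar v_i=e_1$, and read its first coordinate. Then \eqref{eq:ratio} gives \eqref{eq:stream}, since $\frac{2\eps/3}{1-\eps/3}\le\eps$.

\subsection{Online recentering}

Call $(\mu,\lambda)$ a \emph{certificate} at time $t$ if $\|\mu\|\le R$ and $D_t(q)\ge\lambda e^{\ip q\mu}$ for all $q$. A certificate stays valid at later times. Store the first token exactly and start with the certificate $(x_1,\omega_1)$.

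Divide the remaining stream into epochs. During an epoch with certificate $(\mu,\lambda)$, maintain $S$ and $\nu$ from \eqref{eq:tilt} over the tokens of that epoch. The first token that makes $S>\lambda$ is stored exactly and ends the epoch. The next epoch uses
\[
\mu_+=(1-\vartheta)\mu+\vartheta\nu,\qquad\lambda_+=\Big(\frac\lambda{1-\vartheta}\Big)^{1-\vartheta}\Big(\frac{\lambda'}\vartheta\Big)^\vartheta,
\]
where $\vartheta=1/(4R^2)$ and $\lambda'=Se^{\ip\mu\nu-\|\mu\|^2/2}$.

\begin{lemma}[\textbf{Few epochs}]\label{lem:epochs}
Each $(\mu_+,\lambda_+)$ is a certificate, and there are at most $1+8R^2(\log(nW)+R^2/2)$ epochs.
\end{lemma}
\begin{proof}
The old certificate covers the tokens before the epoch, and \eqref{eq:jensen} covers those within it. So at the end of the epoch,
\[
D_t(q)\ge\lambda e^{\ip q\mu}+\lambda'e^{\ip q\nu}\ge\lambda_+e^{\ip q{\mu_+}},
\]
by the weighted arithmetic--geometric mean inequality. Also $\|\mu_+\|\le R$ by convexity.

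Consider the potential $\psi(\mu,\lambda)=\log\lambda-\|\mu\|^2/2$, and let $g=\|\mu-\nu\|^2\le4R^2$. Since $S>\lambda$, we have $\psi(\nu,\lambda')=\log S-g/2\ge\psi(\mu,\lambda)-g/2$. The entropy $h=-\vartheta\log\vartheta-(1-\vartheta)\log(1-\vartheta)$ is at least $\vartheta$. Expanding $\|\mu_+\|^2$ gives
\begin{align*}
\psi(\mu_+,\lambda_+)&=(1-\vartheta)\psi(\mu,\lambda)+\vartheta\psi(\nu,\lambda')+h+\vartheta(1-\vartheta)g/2\\
&\ge\psi(\mu,\lambda)+\vartheta-\vartheta^2g/2\ \ge\ \psi(\mu,\lambda)+1/(8R^2).
\end{align*}
The potential starts at no less than $\log\omega_1-R^2/2$. It never exceeds $\log D_n(0)\le\log(nW\omega_1)$.
\end{proof}

\subsection{Summarizing an epoch}

For each token that does not end its epoch, define
\[
z_i=(x_i-\mu,\bar v_i)\in\R^{2d},\qquad a_i=\omega_ie^{\|z_i\|^2/2}/Z,\qquad Z=\lambda e^{(R^2+1)/2}.
\]
Then $\|z_i\|\le3R$ and $a_i\le b_i/\lambda$, so these weights sum to at most $1$ over the epoch. For a block $T$ of such tokens, let $F_T=\sum_{i\in T}a_ik(\cdot,z_i)$, and write $\nabla_2$ for the gradient in the last $d$ coordinates. Direct differentiation gives
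\begin{equation}\label{eq:grad}
\sum_{i\in T}\omega_ie^{\ip q{x_i}}\bar v_i=Ze^{\|q\|^2/2+\ip q\mu}\,\nabla_2F_T(q,0).
\end{equation}
An error of $\eps_0$ in $\nabla F_T$ therefore changes \eqref{eq:grad} by at most $\eps_0e^{R^2+1/2}\lambda e^{\ip q\mu}\le\eps_0e^{R^2+1/2}D_t(q)$.

For each $h=0,\dots,\lfloor\log_2n\rfloor$, divide these tokens of the epoch into consecutive blocks of length $2^h$, and run a fresh copy of CT on each block. For each epoch and each $h$, retain the last completed copy and the one in progress. By binary expansion, the tokens sketched so far in an epoch are a disjoint union of retained \emph{completed} blocks, at most one for each $h$.

Let $\widehat N_t$ be the sum of the CT estimates of \eqref{eq:grad} over these blocks and over all epochs, plus the contributions of the exactly stored tokens. By Lem.~\ref{lem:epochs}, at most $B=\Ot(1)$ copies are retained at any time. Give each copy failure probability $\delta/(2n(\log_2n+1))$ and accuracy $\eps_0=\eps/(3Be^{R^2+1/2})$. By Thm.~\ref{thm:main} with radius $3R$, a budget $m=\Ot(e^{R^2}/\eps)$ suffices. This gives the claimed memory and time, and \eqref{eq:goal} holds whenever every completed copy is accurate.

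\subsection{Adaptive streams}

Assign independent random strings to the copies of CT in order of creation, and fix one copy. Condition on the adversary's randomness and on all other strings. The epochs and blocks are deterministic functions of the stream, and no output uses this copy before its block is complete. So whether the block is completed, and its contents if so, do not depend on this copy's string.

Thm.~\ref{thm:main} thus applies to the copy with a fixed input. Its guarantee is uniform in $q$, so it covers all later queries, however they are chosen. At most $2n(\log_2n+1)$ copies are created across the numerator and denominator, and a union bound finishes the proof. \qed

\section{Proof of Prop.~\ref{prop:bits}: Memory lower bound for attention}\label{app:lower}

Let $h=\lfloor R^2\rfloor$ and $\eta=R^{-2}\wedge(2N)^{-1/h}$. Since $d\ge4\eta^{-2}\log(2N)$, Hoeffding's inequality for random sign vectors yields $N$ unit vectors whose Gram matrix $G$ has off-diagonal entries at most $\eta$ in absolute value. Scale them by $R$ and use them as both keys and queries.

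Every entrywise power $G^{\circ p}$ is PSD, and $G^{\circ p}\succeq I/2$ for $p\ge h$ by Gershgorin's theorem. A Poisson variable with mean $R^2$ is at least $h$ with probability at least $\frac12$. Hence
\[
K=(e^{R^2G_{ij}})_{i,j}=\sum_{p\ge0}\frac{R^{2p}}{p!}G^{\circ p}\succeq\frac{e^{R^2}}4I.
\]
The row sums of $K$ are at most $e^{R^2}+eN\le4N$. So the softmax matrix has smallest singular value at least $e^{R^2}/(16N)\ge4\eps$.

The Gilbert--Varshamov bound gives at least $e^{Nd/8}$ value matrices in $\{\pm d^{-1/2}\}^{N\times d}$ that pairwise differ in at least a quarter of their entries, and so by at least $\sqrt N$ in Frobenius norm. Any two of them have outputs at least $4\eps$ apart at some query. An $\eps$-accurate summary therefore identifies the value matrix. Doing so with probability $\frac12$ requires $\Omega(Nd)$ bits, even with shared randomness. \qed

\section{Proof of Cor.~\ref{cor:kde}: Optimal density summaries}\label{app:kde}

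It suffices to achieve error $O(\eps)$ with failure probability $O(\delta)$.

\paragraph{Reduction to a Gaussian kernel.}
By \eqref{eq:mixture}, all but $\eps$ of the mass of $\varpi$ lies in $O(\log(2/\eps))$ dyadic intervals $[T,2T]$. For every $s\ge0$, the function $t\mapsto e^{-ts}$ is bounded by $1$ on the complex disk with center and radius $3T/2$. By Cauchy's estimate, its degree-$g$ Taylor polynomial about $3T/2$ has error at most $3^{-g}$ on $[T,2T]$. Carath\'eodory's theorem replaces $\varpi$ on that interval by $g+1$ positive atoms with the same moments up to degree $g$.

Taking $g=O(\log(2/\eps))$ approximates $k$ uniformly within $O(\eps)$ by a positive combination of $O(\log^2(2/\eps))$ Gaussian kernels of total weight at most $1$. This combination depends only on $k$ and $\eps$. We treat each Gaussian separately, rescaled to unit bandwidth.

\paragraph{Reduction to small balls.}
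Draw $n=O(\log(2/\delta)/\eps^2)$ samples. By McDiarmid's inequality, their kernel mean is within $\eps$ of $F$ in Hilbert norm, and hence uniformly, with probability $1-\delta$. Let $r=1\vee\sqrt{2\log(1/\eps)}$, so that the points farther than $r$ from a query contribute at most $\eps$ in total.

We cluster the sample by ball growing \citep{ls}. At the start of a round, all unclustered points are active. Pick an active point $x$ and the least integer $h\ge0$ such that the ball of radius $2r(h+1)$ about $x$ holds at most twice as many active points as the ball of radius $2rh$. Then $h\le\log_2n$. The active points of the smaller ball form a cluster, and all points of the larger ball are deactivated. Repeat until no point is active.

Each round clusters at least half of the remaining points, so there are at most $\chi=\log_2n+1$ rounds. The total time is $\Ot(n^2d)$. Clusters from the same round are more than $2r$ apart.

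\paragraph{The summary.}
Discard the clusters of empirical mass below $\eps/\chi$. For a remaining cluster of mass $\alpha$, store $(x,h)$ and run CT on its normalized weights, centered at $x$, with radius $(2h+1)r$ and accuracy $\eps/(\chi\alpha)$. This needs budget $\Ot(\alpha/\eps)$, even after a union bound over the clusters. The budgets sum to $\Ot(1/\eps)$.

Given a query $y$, select from each round the first retained cluster with $\|y-x\|\le(2h+1)r$, if any. Return the sum of the selected CT estimates, each multiplied by its mass.

In each round, at most one cluster has a point within $r$ of $y$. If this cluster is retained, then it is selected. Indeed, it passes the distance test, and if an earlier cluster had passed the test, then all later clusters would be farther than $r$ from $y$. So each round contributes at most $\eps/\chi$ of estimation error and $\eps/\chi$ of discarded nearby mass. Adding the far points gives error $3\eps$.

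\paragraph{Lower bound.}
Let $N=\lfloor1/(8\eps)\rfloor$. Place $N$ sites on a line at spacing $4+\sqrt{2\log(1/\eps)}$. By volume, the ball of radius $2$ contains a $1$-separated set of at least $2^d$ points. Put mass $1/N$ at each site, displaced by an element of this set.

If two of these configurations differ at some site, evaluate both kernel sums at the first one's point for that site. The sums differ by at least $(1-e^{-1/2})/N-\eps>2\eps$. An $\eps$-accurate summary thus identifies one of at least $2^{dN}$ configurations, and so needs at least $dN-1$ bits. \qed

\end{document}
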